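# SIZE-INDEPENDENT STABILITY OF LOCALLY HOMOGENEOUS PLANAR IMAGES FOR STRONGLY CONVEX ENERGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Potential functions (PFs) with a corner at zero produce reconstructions containing exactly constant zones. By a theorem of Nikolova and its later extensions, these zones stay the same on a ball around nondegenerate data. These results do not control the radius of the ball as the number $M$ of pixels grows.

We prove a form of this stability that is uniform in $M$. We assume first-order differences of bounded range on a planar lattice, a least-squares term with a well-conditioned operator, a strongly convex energy, and white Gaussian noise of variance $\sigma^2$. Each PF is a multiple of the modulus plus a function with Lipschitz derivative. With probability at least $1-e^{-\varepsilon^2M/2\sigma^2}$, no perturbation of norm at most $\varepsilon\sqrt M$ changes the zone of more than $CM/\sqrt{\log(1/\varepsilon)}$ pixels. The constant $C$ depends neither on $M$ nor on the original image. An example shows that the same statement is false in three dimensions.

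## 1 INTRODUCTION

Consider an image with $M$ pixels, estimated from data $y\in\mathbb R^N$ by

$$\mathcal X(y)=\arg\min_x\mathcal E_y(x),\qquad \mathcal E_y(x)=\tfrac12\|Ax-y\|^2+\sum_{e\in\mathcal Q}\varphi_e(d_ex).\tag{1}$$

Here $A$ is the observation operator and the $d_ex$ are differences between neighbours. The regularization weight is included in the PFs $\varphi_e$. Let $\mathcal J(y)$ be the set of differences that vanish at $\mathcal X(y)$.

Nikolova [1, Theorem 6 and Corollary 1] showed that PFs nonsmooth at zero make $\mathcal J$ constant on some ball around $y$, provided an optimality inequality is strict. This was developed in [2, 3], and it is an instance of partial smoothness [4]. Stability at almost every $y$ is known for nonconvex regularized least squares with injective $A$ [5], for linearly perturbed semi-algebraic problems [6], and for broad classes of convex partly smooth regularizers [7]. At degenerate data, the perturbed set can be enclosed between two fixed sets [8].

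All these results concern a fixed $M$. However, an error of size $\varepsilon$ at each pixel, such as quantization, has norm $\varepsilon\sqrt M$. They leave open whether such an error can rearrange the zones throughout a large image.

*We show that, for planar images under hypotheses (H1)–(H3) below, all but a fraction $\eta$ of the pixels keep exactly the same zone under any perturbation of norm at most $\xi\sqrt M$. Here $\xi>0$ depends on $\eta$, but not on $M$ or on the original image. This holds outside an event of exponentially small probability, and the perturbation may be chosen after seeing the data* (Theorem 2). The statement fails for volumes (Theorem 3).

The hypotheses are narrower than those of [1]. They cover anisotropic total variation with any weight and any well-conditioned blur. They exclude higher-order differences, non-quadratic data terms, rank-deficient $A$ and nonconvex energies.

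The difficulty comes from large zones, which average the noise and may therefore be almost degenerate. We show that they cover few pixels (Theorem 1). This is a form of the Imry–Ma phenomenon [9], proved for spin systems in [10] and quantified in [11, 12].

The closest work on this point is by Ding, Yang and Zhuang [14]. In total variation denoising of a constant image, the level sets are ground states of the random-field Ising model (see [13]), and the zones are its avalanches. In [14], global avalanches are shown to be absent in the plane and present in three dimensions at weak noise. Theorem 1 allows an arbitrary image and a general $A$, for which the level sets no longer decouple. Its proof uses two known ideas: a planar divergence cannot follow white noise at all scales [15], and Gaussian integration by parts bounds a response by a fluctuation [16]. We know of no earlier form of Theorem 2.

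## 2 THE ESTIMATOR AND ITS ZONES

### 2.1 Energy on First-Order Differences

The sites form any set $S\subset\mathbb Z^2$ with $M$ elements. The set of cliques $\mathcal Q$ is any set of pairs $e=\{u,v\}\subset S$ with $0<\|u-v\|_\infty\le r$. Orient each pair arbitrarily, put $d_e=\mathbf 1_u-\mathbf 1_v$, and write $d_ex=\langle d_e,x\rangle$. Let $D$ be the matrix with rows $d_e$.

A site belongs to at most $\nu=(2r+1)^2$ cliques. Hence $\#\mathcal Q\le\nu M$ and $\|D\|^2\le2\nu$. For $B\subset S$, we denote by $\partial B$ the set of cliques with exactly one site in $B$.

We assume the following.

- **(H1)** $\varphi_e(t)=\gamma_e|t|+\psi_e(t)$ with $0\le\gamma_e\le\gamma$. The function $\psi_e$ is $\mathcal C^1$, and all difference quotients of $\psi_e'$ lie in $[-\lambda,\Lambda]$, where $0\le\lambda\le\Lambda$.
- **(H2)** $\|A\|\le b$ and $A^TA-\lambda D^TD\succeq\mu I$, with $\mu>0$.
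- **(H3)** $y=y^\circ+\sigma n$, where $y^\circ\in\mathbb R^N$ is arbitrary, $\sigma>0$, and $n$ is standard Gaussian.

Then $\mathcal E_y$ is strongly convex, so $\mathcal X(y)$ exists and is unique. The modulus, quadratic and Huber PFs and their sums are allowed. So are the concave and Lorentzian PFs of [1], when their negative curvature is small enough for (H2). The operator $A$ need not be local or shift-invariant.

*In Sections 2–5, $C$ denotes constants depending only on $r,\gamma,\Lambda,b,\mu,\sigma$.*

### 2.2 Strongly Homogeneous Zones

As in [1], the set of strong homogeneity is $\mathcal J(y)=\{e:\ d_e\mathcal X(y)=0\}$.

**Definition 1** *The zones at $y$ are the connected components of the graph $(S,\mathcal J(y))$. The zone of site $u$ is denoted $Z_u(y)$. We put*

$$R(y,y')=\#\{u:\ Z_u(y)\ne Z_u(y')\},\qquad R_\varepsilon(y)=\max_{\|y'-y\|\le\varepsilon\sqrt M}R(y,y').$$

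The function $R$ satisfies the triangle inequality. The level sets of $\mathcal J$ are $\sigma$-compact, so $R_\varepsilon$ is measurable. A clique $\{u,v\}$ belongs to $\mathcal J(y)$ exactly when $v\in Z_u(y)$. Therefore

$$\#\big(\mathcal J(y)\,\triangle\,\mathcal J(y')\big)\le\nu R(y,y').\tag{2}$$

Let $\Pi_y$ be the orthogonal projector onto the images that are constant on each zone at $y$.

### 2.3 Continuity of the Minimizer

An image $x$ equals $\mathcal X(y)$ if and only if the vector

$$g=A^T(y-Ax)-\sum_e\psi_e'(d_ex)\,d_e$$

can be written as

$$g=\sum_ep_ed_e,\qquad |p_e|\le\gamma_e,\qquad p_e=\gamma_e\operatorname{sign}(d_ex)\ \text{ if }d_ex\neq0.\tag{3}$$

The $p_e$ need not be unique, but $g=g(y)$ is. We write $x,g$ and $x',g'$ for the vectors associated with $y$ and $y'$.

**Lemma 1** *For all $y,y'$ there is a diagonal matrix $\Theta$ with entries in $[-\lambda,\Lambda]$ such that $W=A^TA+D^T\Theta D$ satisfies*

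$$g'-g=A^T(y'-y)-W(x'-x),\qquad\langle g'-g,\,x'-x\rangle\ge0.\tag{4}$$

*Moreover $\mu I\preceq W\preceq LI$ with $L=b^2+\Lambda\|D\|^2$, and*

$$\|x'-x\|\le\frac b\mu\|y'-y\|,\qquad\|g'-g\|\le b\Big(1+\frac L\mu\Big)\|y'-y\|.\tag{5}$$

*Proof.* Take for $\Theta_{ee}$ the difference quotient of $\psi_e'$ between $d_ex$ and $d_ex'$, or $0$ if these coincide. This gives the identity in (4). The inequality holds because $(p_e'-p_e)(d_ex'-d_ex)\ge0$ by (3). The bounds on $W$ follow from (H2). Finally, (4) gives $\mu\|x'-x\|^2\le\langle A^T(y'-y),x'-x\rangle$, and (5) follows. ∎

## 3 PLANAR LATTICES & SIZE OF THE ZONES

By (3), $g$ is the divergence of a bounded flow. The next lemma shows that $g$ must nevertheless absorb those variations of the data which the zones cannot follow. We write $\partial_a$ for the derivative in $y$ along a vector $a$.

**Lemma 2** *Let $f\in\mathbb R^S$. For almost every $y$,*

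$$\partial_{Af}\langle f,g\rangle(y)\ge\frac\mu2\|(I-\Pi_y)f\|^2-\frac{\nu\Lambda^2}{\mu}\|Df\|^2.$$

*Proof.* Take $y'=y+sAf$, and put $h=(x'-x)/s$ and $q=(g'-g)/s$. By (4), $q=W(f-h)-D^T\Theta Df$ and $\langle h,q\rangle\ge0$. Hence

$$\begin{aligned}\langle f,q\rangle\ge\langle f-h,q\rangle&\ge\mu\|f-h\|^2-\Lambda\sqrt{2\nu}\,\|f-h\|\,\|Df\|\\&\ge\frac\mu2\|f-h\|^2-\frac{\nu\Lambda^2}\mu\|Df\|^2.\end{aligned}$$

The Lipschitz maps $\mathcal X$ and $g$ are differentiable almost everywhere. The gradient of the Lipschitz function $d_e\mathcal X$ vanishes almost everywhere on its zero set. So, for almost every $y$, $h$ converges as $s\to0$ to an image that is constant on each zone at $y$. The distance from this limit to $f$ is at least $\|(I-\Pi_y)f\|$. ∎

The dimension of the lattice enters through the following lemma.

**Lemma 3** *For every $K\ge2$ there is a symmetric $S\times S$ matrix $G$ with $0\preceq G\preceq KI$, whose diagonal entries all equal some $\kappa\ge(\log K)/4\pi$, and such that*

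$$\langle d_e,Gd_e\rangle\le2r^2,\qquad\|Gd_e\|^2\le2r^2\kappa\qquad(e\in\mathcal Q).$$

*Proof.* Put

$$G_{uv}=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{e^{i\theta\cdot(u-v)}}{|\theta|^2+1/K}\,d\theta.$$

This is the restriction to $S$ of a convolution on $\mathbb Z^2$ whose symbol is even and lies in $[0,K]$. Integrating over the disc of radius $\pi$ gives $\kappa\ge\log(1+\pi^2K)/4\pi$. For a clique $\{u,v\}$ we have $|e^{i\theta\cdot u}-e^{i\theta\cdot v}|^2\le2r^2|\theta|^2$. The last two bounds now follow from Parseval's identity, since restriction to $S$ does not increase the norm. ∎

**Theorem 1** *Let $S\subset\mathbb Z^2$ and assume (H1)–(H3). For every $K\ge2$,*

$$\mathbb E\,\#\{u:\ \#Z_u(y)>K\}\le\frac{CM}{\sqrt{\log K}}.$$

*Proof.* We estimate $\Xi=\mathbb E\langle GA^Tn,\,g(y)\rangle$ in two ways. By (3) and Lemma 3,

$$\Xi\le\gamma\sum_e\mathbb E|\langle AGd_e,n\rangle|\le\gamma b\sum_e\|Gd_e\|\le CM\sqrt\kappa.$$

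Next write $G=\sum_if_if_i^T$. Gaussian integration by parts, valid for Lipschitz functions, and Lemma 2 give

$$\begin{aligned}\Xi&=\sum_i\mathbb E\big[\langle Af_i,n\rangle\langle f_i,g\rangle\big]=\sigma\sum_i\mathbb E\,\partial_{Af_i}\langle f_i,g\rangle\\&\ge\frac{\sigma\mu}2\,\mathbb E\operatorname{tr}\big((I-\Pi_y)G\big)-\frac{\sigma\nu\Lambda^2}\mu\sum_e\langle d_e,Gd_e\rangle.\end{aligned}$$

The last sum is at most $2r^2\nu M$. Thus

$$\mathbb E\operatorname{tr}\big((I-\Pi_y)G\big)\le CM(1+\sqrt\kappa).\tag{6}$$

The matrix $I-\Pi_y$ is block diagonal, with one block for each zone. A zone $Z$ contributes

$$\kappa\,\#Z-\frac{\langle\mathbf 1_Z,G\mathbf 1_Z\rangle}{\#Z}$$

to the trace. This number is nonnegative, being the trace of a product of positive semidefinite matrices. It is also at least $\kappa\,\#Z-K$. At most $M/K$ zones have more than $K$ sites, so

$$\operatorname{tr}\big((I-\Pi_y)G\big)\ge\kappa\,\#\{u:\ \#Z_u(y)>K\}-M.$$

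Insert this in (6), divide by $\kappa$, and use $\kappa\ge(\log K)/4\pi$. ∎

## 4 PERSISTENCE OF A ZONE

### 4.1 Nearly Degenerate Cliques

Fix $\delta>0$ and $K\ge1$. Put $a_e=A(A^TA)^{-1}d_e$, so that $A^Ta_e=d_e$ and $\|a_e\|^2\le2/\mu$.

**Definition 2** *At data $y$:*

- *a clique $e$ is weak if $0<|d_ex|\le\delta$ and one of its sites lies in a zone with at most $K$ sites;*
- *a clique $e$ is loose if it belongs to $\mathcal J(y)$ but not to $\mathcal J(y+\delta a_e)\cap\mathcal J(y-\delta a_e)$;*
- *a zone is firm if it has at most $K$ sites and meets no weak or loose clique.*

We bound the probabilities by conditioning on all directions of the noise but one, as is usual in smoothed analysis [17].

**Lemma 4** *For every clique $e$,*

$$\mathbb P(e\text{ is weak})\le CK\delta,\qquad\mathbb P(e\text{ is loose})\le C\delta.$$

*If $e\in\mathcal J(y)$ is not loose, then $\mathcal X(y\pm\delta a_e)=x$ and $g(y\pm\delta a_e)=g\pm\delta d_e$.*

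*Proof.* Along a line $y+sa_e$, write $x(s)$, $g(s)$ and $t(s)=d_ex(s)$. For $s<s'$ put $h=x(s')-x(s)$. Then (4) gives

$$g(s')-g(s)=(s'-s)d_e-Wh,\qquad\langle h,Wh\rangle\le(s'-s)\big(t(s')-t(s)\big).\tag{7}$$

So $t$ is nondecreasing, its zero set is an interval (possibly empty), and $x(s)$ is constant on that interval. This proves the last assertion. The clique can be loose only at points of the interval within $\delta$ of an endpoint. These form a set of length at most $2\delta$.

Suppose that $e$ is weak at $s$, and let $Z$ be a zone with at most $K$ sites that meets $e$. As $t(s)\ne0$, we have $d_e\mathbf 1_Z=\pm1$. All differences on $\partial Z$ are nonzero, so they keep their signs for $s'$ close to $s$. By (3), $\langle\mathbf 1_Z,g(s')-g(s)\rangle=0$ for such $s'$. Now (7) and the Cauchy–Schwarz inequality give

$$(s'-s)^2=\langle\mathbf 1_Z,Wh\rangle^2\le LK\,(s'-s)\big(t(s')-t(s)\big).$$

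Thus $\dot t(s)\ge1/(LK)$ at almost every $s$ where $e$ is weak. Since $t$ is Lipschitz and nondecreasing, $\int_{\{|t|\le\delta\}}\dot t\,ds\le2\delta$. These $s$ therefore form a set of length at most $2LK\delta$.

Given the component of the data orthogonal to $a_e$, the parameter $s$ has a density bounded by $\|a_e\|/(\sigma\sqrt{2\pi})$. Both probability bounds follow. ∎

### 4.2 A Sufficient Condition for Persistence

The next criterion involves only the zone and its boundary, so it applies even when other zones change.

**Proposition 1** *Let $Z$ be a firm zone at $y$. Suppose that*

$$|d_e(x'-x)|\le\delta\ \text{ for all }e\in\partial Z,\qquad\sum_{u\in Z}|g_u'-g_u|<\delta.\tag{8}$$

*Then $Z$ is a zone at $y'$.*

*Proof.* No clique of $\partial Z$ is weak, so $|d_ex|>\delta$ on $\partial Z$. By (8), these differences remain nonzero at $y'$, with the same signs. It remains to show that $x'$ is constant on $Z$.

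Suppose it is not. Let $B\subsetneq Z$ be the set where the restriction of $x'$ to $Z$ is maximal. Put

$$m=\sum_{e\in\partial B\setminus\partial Z}\gamma_e+\sum_{e\in\partial B\cap\partial Z}\gamma_e\operatorname{sign}(d_ex)\,d_e\mathbf 1_B.$$

A clique $e\in\partial B\setminus\partial Z$ joins $B$ to $Z\setminus B$, so $\operatorname{sign}(d_ex')=d_e\mathbf 1_B$. Hence (3) at $y'$ gives $\langle\mathbf 1_B,g'\rangle=m$.

Since $Z$ is connected, some $e_0\in\mathcal J(y)$ joins $B$ to $Z\setminus B$. This clique is not loose. Choose $s=\pm\delta$ with $s\,d_{e_0}\mathbf 1_B=\delta$. By Lemma 4, the data $y+sa_{e_0}$ have minimizer $x$ and associated vector $g+sd_{e_0}$. Applying (3) to these data gives $\langle\mathbf 1_B,g\rangle+\delta\le m$.

Therefore $\langle\mathbf 1_B,g'-g\rangle\ge\delta$, which contradicts (8). ∎

## 5 UNIFORM STRONG HOMOGENEITY

### 5.1 Behaviour of the Estimator on Large Images

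We can now prove the main result.

**Theorem 2** *Let $S\subset\mathbb Z^2$ and assume (H1)–(H3). There is a constant $C=C(r,\gamma,\Lambda,b,\mu,\sigma)$ such that, for every $0<\varepsilon\le1/4$,*

$$\mathbb E\,R_\varepsilon(y)\le\frac{CM}{\sqrt{\log(1/\varepsilon)}}.\tag{9}$$

*Moreover, with probability at least $1-\exp(-\varepsilon^2M/2\sigma^2)$, every $y'$ with $\|y'-y\|\le\varepsilon\sqrt M$ satisfies*

$$R(y,y')+\#\big(\mathcal J(y)\,\triangle\,\mathcal J(y')\big)\le\frac{CM}{\sqrt{\log(1/\varepsilon)}}.\tag{10}$$

*Proof.* We prove (9) for all $\varepsilon\le1/2$. Since $R_\varepsilon\le M$, we may assume $\varepsilon\le2^{-6}$. Take

$$\delta=\varepsilon^{2/3},\qquad K=\varepsilon^{-1/6}\ge2.$$

Let $U(y)$ be the union of the zones that are not firm. A clique meets at most two zones, so Theorem 1 and Lemma 4 give

$$\mathbb E\,\#U(y)\le\frac{CM}{\sqrt{\log K}}+CK^2\delta M\le\frac{CM}{\sqrt{\log(1/\varepsilon)}},\tag{11}$$

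because $K^2\delta=\varepsilon^{1/3}$.

Let $\|y'-y\|\le\varepsilon\sqrt M$, and let $Z$ be a firm zone at $y$ that is not a zone at $y'$. By Proposition 1, either some $e\in\partial Z$ has $|d_e(x'-x)|>\delta$, or $\sum_{u\in Z}|g'_u-g_u|^2\ge\delta^2/K$. By (5), the number of such zones is at most

$$\frac{2\|D(x'-x)\|^2+K\|g'-g\|^2}{\delta^2}\le\frac{CK\varepsilon^2M}{\delta^2}.$$

Together they contain at most $CK^2\varepsilon^2\delta^{-2}M=C\varepsilon^{1/3}M$ sites. This bound does not depend on $y'$, so

$$R_\varepsilon(y)\le\#U(y)+C\varepsilon^{1/3}M.$$

With (11), this proves (9).

Now let $\mathcal G=\{z:\ R_{2\varepsilon}(z)\le2\,\mathbb ER_{2\varepsilon}\}$. By Markov's inequality, $\mathbb P(y\in\mathcal G)\ge1/2$. For such a set, Gaussian isoperimetry [18] gives

$$\mathbb P\big(\operatorname{dist}(y,\mathcal G)\ge t\big)\le e^{-t^2/2\sigma^2}.$$

So, with the stated probability, some $z\in\mathcal G$ lies within $\varepsilon\sqrt M$ of $y$. Every admissible $y'$ then satisfies

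$$R(y,y')\le R(z,y)+R(z,y')\le2R_{2\varepsilon}(z)\le4\,\mathbb ER_{2\varepsilon}.$$

Now (9) and (2) give (10). ∎

In particular, for $0<\eta<1$, the radius announced in the introduction can be taken to be $\xi\sqrt M$ with $\xi=\exp(-C/\eta^2)$.

### 5.2 Consequences

For fixed $M$, the integer $R_\varepsilon(y)$ decreases with $\varepsilon$, and its mean tends to zero. So Theorem 2 contains, in our setting, the conclusion of [1] at almost every $y$: the set $\mathcal J$ is constant on a ball around $y$.

For denoising with a bound on each pixel, one exceptional set serves for all perturbations.

**Corollary 1** *In Theorem 2, let $A=I$ and $\lambda=0$. There is a union of zones $U(y)$, with $\mathbb E\,\#U(y)\le CM/\sqrt{\log(1/\varepsilon)}$, such that every zone outside $U(y)$ remains a zone at every $y'$ with $\|y'-y\|_\infty\le\varepsilon$.*

*Proof.* We have $y-x=\sum_eq_ed_e$ with $q_e\in\partial\varphi_e(d_ex)$. Let $B$ be the set where $h=x'-x$ is maximal. Convexity of the PFs gives $(q'_e-q_e)\,d_e\mathbf 1_B\ge0$ on $\partial B$. Hence $\langle\mathbf 1_B,y'-y-h\rangle\ge0$, and so $\max h\le\varepsilon$.

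Exchanging $y$ and $y'$ gives $\|h\|_\infty\le\varepsilon$. Then (4) gives $\|g'-g\|_\infty\le(2+2\nu\Lambda)\varepsilon$.

With $\delta$ and $K$ as above, every firm zone therefore satisfies (8) once $\varepsilon\le1/C$, and (11) applies. For larger $\varepsilon$, take $U=S$. ∎

**Remark 1** *Approximate minimizers are covered. If $\mathcal E_y$ has a subgradient $\rho$ at $x'$ with $\|\rho\|\le\varepsilon\sqrt{\mu M}$, then $x'=\mathcal X(y')$ for $y'=y+A(A^TA)^{-1}\rho$, and $\|y'-y\|\le\varepsilon\sqrt M$. Since $y^\circ$ is arbitrary, any additional noise independent of $n$ is covered as well.*

**Remark 2** *The dichotomy of [1] between smooth and nonsmooth PFs persists at the scale $\sqrt M$.*

*If all $\gamma_e$ vanish, then $g=0$ and (7) shows that $t$ is strictly increasing. So $\mathcal J(y)=\emptyset$ almost surely. Lemma 4 with $K=1$ and $\delta=\varepsilon^{2/3}$, together with (5), gives*

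$$\mathbb E\max_{\|y'-y\|\le\varepsilon\sqrt M}\#\mathcal J(y')\le C(\delta+\varepsilon^2/\delta^2)M\le C\varepsilon^{2/3}M.$$

*In contrast, take $A=I$, $\varphi_e=\gamma|t|$ with $\gamma>0$, and four neighbours on a large square. Let $u,v$ be adjacent interior sites. Suppose that $|y_u-y_v|\le2\gamma$, and that both values exceed the data at the six surrounding sites by more than $8\gamma$. Since $\|x-y\|_\infty\le4\gamma$, both $x_u$ and $x_v$ exceed $x$ at these six sites. If $x_u>x_v$, then (3) gives $x_u-x_v=y_u-y_v-2\gamma\le0$, which is impossible. By symmetry, $x_u=x_v$. Hence $\mathbb E\,\#\mathcal J(y)$ is of order $M$ whenever the differences of $y^\circ$ are bounded.*

## 6 ILLUSTRATION: FAILURE FOR VOLUMES

Take $S=\{1,\dots,2\ell\}\times\{1,\dots,\ell\}^2$, so that $M=2\ell^3$. Let $A=I$ and $y^\circ=0$. Let $S_1$ and $S_2$ be the sites with odd and even first coordinate. There are two kinds of cliques.

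- Pairs differing by $(2,0,0)$, $(0,1,0)$ or $(0,0,1)$ carry the PF $\gamma|t|$. They make each $S_i$ a copy of the nearest-neighbour cube $V=\{1,\dots,\ell\}^3$.
- Pairs differing by $(1,0,0)$, called rungs, carry the PF $\gamma'|t|+t^2/2$, with $0\le\gamma'\le\gamma$.

Hypotheses (H1)–(H3) hold with $\lambda=0$ and $\Lambda=b=\mu=1$, and the range is $r=2$.

**Theorem 3** *There is an absolute constant $C_0$ with the following property. If $\gamma\ge C_0\sigma$, then for every $\ell$, with probability at least $1/2$, some $y'$ satisfies*

$$\|y'-y\|\le C_0\sigma+2\gamma'\sqrt M,\qquad\#\big(\mathcal J(y)\,\triangle\,\mathcal J(y')\big)\ge M/5.$$

So Theorem 2 fails in $\mathbb Z^3$ for the fixed model $\gamma'=0$. It also fails for the family $\gamma'=\gamma/\ell$, in which every PF is nonsmooth at zero. We do not have a counterexample in which all slopes $\gamma_e$ stay bounded away from zero.

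The proof uses two published facts, combined as by Ding and Zhuang [19]. For $B\subset V$, let $\partial B$ and $\bar\partial B$ be its edge boundaries in $V$ and in $\mathbb Z^3$. For $u\in V$, put

$$\|f\|_u=\max_B\frac{|\langle\mathbf 1_B,f\rangle|}{\#\bar\partial B},$$

where $u\in B\subset V$ and both $B$ and $\mathbb Z^3\setminus B$ are connected.

- **(F1)** For standard Gaussian $n$ on $V$, $\mathbb P(\|n\|_u\ge t)\le e^{-ct^2}$ for $t\ge1/c$, with $c>0$ absolute ([20]; see also [19, §3.2]). Hence $\mathbb E\|n\|_u$ is bounded by an absolute constant.
- **(F2)** If a centred random vector $\zeta$ satisfies $\mathbb P(|\langle f,\zeta\rangle|\ge t)\le2e^{-t^2/2\|f\|^2}$ for all $f\neq0$ and $t>0$, then $\mathbb E\|\zeta\|_u\le c'\,\mathbb E\|n\|_u$, with $c'$ absolute. This is a case of Talagrand's comparison theorem; see [19, Lemma 2.1].

*Proof of Theorem 3.* Let $x$ and $g$ refer to the model with $\gamma'=0$. Then $y=Wx+g$, where $W=I+D_0^TD_0$, $D_0$ is the difference operator of the rungs, and $I\preceq W\preceq5I$. As in Lemma 1, $x$ is $1$-Lipschitz and $g$ is $6$-Lipschitz in $y$. Both are odd functions of $y$.

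*Step 1: if $B\subset V$ and $\#B\le\ell^3/2$, then $\#\bar\partial B\le15\,\#\partial B$.*

Join each site of $B$ to each site of $V\setminus B$ by changing the three coordinates in turn. An edge lies on at most $\ell^4$ of these paths, so $\#B/\ell\le2\,\#\partial B$.

An axis-parallel line of $V$ that meets $B$ either contains an edge of $\partial B$ or lies in $B$. So there are at most $\#\partial B+3\,\#B/\ell\le7\,\#\partial B$ such lines. Each carries at most two edges leaving $V$, which proves the claim.

*Step 2: $x$ is constant on most of each cube.*

Call $u\in S_i$ bad if $\|g|_{S_i}\|_u\ge\gamma/15$, and good otherwise. By Gaussian concentration, (F2) applies to $g|_{S_i}/6\sigma$. By (F1), a site is then bad with probability at most an absolute multiple of $\sigma/\gamma$. So, for $C_0$ large, with probability at least $3/4$ there are at most $\ell^3/10$ bad sites.

Suppose that $u,v$ lie in the same cube $V$ and $x_u>x_v$. Let $B_0$ be the component of $u$ in $\{x\ge x_u\}$. Let $B'$ be the component of $v$ in $V\setminus B_0$, and put $B=V\setminus B'$. Both $B$ and $B'$ are connected. Every edge between them has one end in $B_0$, and $x$ is strictly larger at that end. By (3),

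$$\langle\mathbf 1_B,g\rangle=-\langle\mathbf 1_{B'},g\rangle=\gamma\,\#\partial B.$$

If one of $B,B'$ avoids the faces of $V$, its complement in $\mathbb Z^3$ is connected and its two boundaries coincide. Otherwise both complements in $\mathbb Z^3$ are connected, and Step 1 applies to the smaller set. In either case $u$ or $v$ is bad.

Hence $x$ takes a single value $t_i$ on the good sites of $S_i$.

*Step 3: the two values are close.*

Let $T_i$ be the mean of $x$ on $S_i$ after discarding the $\lfloor\ell^3/4\rfloor$ largest and the $\lfloor\ell^3/4\rfloor$ smallest entries. On the event of Step 2, $T_i=t_i$.

Sorting is $1$-Lipschitz, so $T_i$ is an odd, $(2/\ell^3)^{1/2}$-Lipschitz function of $y$. The Gaussian Poincaré inequality gives $\mathbb ET_i^2\le2\sigma^2/\ell^3$. Therefore $|T_1-T_2|\le6\sigma\ell^{-3/2}$ with probability at least $3/4$.

*Step 4: the perturbation.*

Assume both events, which together have probability at least $1/2$. Inside each cube, $x^s=x+s\mathbf 1_{S_2}$ has the same differences as $x$. By (3), it is the minimizer, for the model with slope $\gamma'$, at the data

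$$y^s=Wx^s+g+\gamma'D_0^T\operatorname{sign}(D_0x^s),$$

where $\operatorname{sign}0=0$. These data satisfy $\|y^s-y\|\le5|s|\ell^{3/2}+2\gamma'\sqrt M$.

There are $\ell^3$ disjoint rungs. At $s_0=t_1-t_2$, at least $0.9\,\ell^3=0.45M$ of them have zero difference. For $s\ne s_0$ close to $s_0$, no rung has zero difference. So $\mathcal J(y)$ differs from $\mathcal J(y^{s_0})$ or from $\mathcal J(y^s)$ in more than $M/5$ cliques. For $s$ close enough to $s_0$, both data lie within $31\sigma+2\gamma'\sqrt M$ of $y$. ∎

## 7 CONCLUSION

Under (H1)–(H3), the strong homogeneity of a planar reconstruction withstands perturbations whose size per pixel does not depend on the size of the image, apart from a small fraction of the pixels. This uniform statement depends on the dimension of the lattice, which the local theorem of [1] does not.

We do not claim that the rate $1/\sqrt{\log(1/\varepsilon)}$ is optimal. Our proof does not treat nonconvex energies, rank-deficient operators or higher-order differences.
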